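# Idle, Drive Farther, or Recharge Early: A Three-Quarters Law for Long-Range, Depot-Charged Robotaxi Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robotaxis recharge at central depots, where every visit involves a set-up time. Fluid models describe how such fleets should use their batteries on average, but not what randomness costs them. We study a stochastic model of a convex planar city with one depot, finitely many chargers, and random charging times. Requests arrive at Poisson rate $\lambda$, have a positive Lipschitz origin–destination density above a small minimum trip length, and are either assigned at once to an idle vehicle or lost. The operator pays for vehicles, chargers, driving, and pickup delay, and must serve a fixed share $\alpha<1$ of the demand between every pair of regions. We prove that, if the battery range is sufficiently large relative to the city, the optimal cost exceeds the fluid cost by $\Theta(\lambda^{3/4})$. The corresponding terms known for conventional fleets, and for electric fleets with dispersed chargers, are of order $\lambda^{2/3}$ or less. Our lower bound covers all nonanticipating policies. It rests on a repacking theorem, which shows that unused range has a first-order cost without solving the fluid problem. Under the same assumptions, choosing the vehicle before seeing the destination loses $\Omega(\lambda)$. For profit maximization with sufficiently high fares, the three-quarters law holds up to one logarithmic factor.

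## 1. Introduction

A robotaxi works in cycles. It leaves a depot, serves a sequence of trips, and returns before its battery runs out. Each return takes the vehicle out of service and occupies a charger, and part of this time is spent regardless of how much energy is needed. The operator therefore wants cycles to use the whole battery and to end in convenient places.

Afèche, Benjaafar, and Zhao (2026) study this problem through a deterministic fluid model. They show that optimal return, repositioning, and fulfillment decisions depend on the state of charge (SoC), and that ignoring it can be very costly. They remark, without proof, that the fluid model is accurate to first order, and they leave open how infrastructure and control should be managed when charging times are uncertain and vehicles queue at the depot.

For capacity planning, the term after the first order is the object of interest. In a conventional fleet with $m$ idle vehicles, pickups take time of order $m^{-1/2}$. Balancing $m$ against $\lambda m^{-1/2}$ gives a safety capacity of order $\lambda^{2/3}$ (Besbes et al. 2022). With chargers spread across the city, an electric fleet can do better, because charging vehicles double as available supply (Varma et al. 2025).

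Depot charging creates a different difficulty. To end a cycle with at most $\delta$ units of range unused, the dispatcher needs a vehicle that is near the rider and whose charge fits the trip to within $\delta$. With pickup radius $\rho$, this suggests the requirement $m\rho^2\delta\gtrsim1$. Minimizing $m+\lambda\rho+\lambda\delta$ then gives $\lambda^{3/4}$.

This calculation leaves three questions unanswered. First, does a small amount of unused range have a proportional cost? It would not if, for example, exactly two trips always fit in a battery. Second, can a policy achieve this balance when its own past decisions determine the locations and charges of its vehicles? Third, does congestion at the depot change the answer?

### 1.1. Main Results and Contributions

All results concern the model of Section 2. It has one depot, a positive set-up time, stationary demand with a positive Lipschitz density, immediate dispatch of idle vehicles, and a positive cost of pickup delay. Lower bounds require the range to exceed a constant $R_0$, measured in city diameters, that does not depend on $\lambda$. Upper bounds require a range of five diameters.

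**The value of range.** Outside a small exceptional set of cycles, each unit of range that a fluid plan leaves unused costs at least half of its prorated set-up cost (Theorem 1). This holds for unbalanced demand and any depot location. The proof shows that the middle portions of cycles can be reassembled to have exactly prescribed lengths while serving the same trips.

**The three-quarters law.** For a service level $\alpha<1$, the optimal cost exceeds the fluid cost by $\Theta(\lambda^{3/4})$ (Theorem 2). The upper bound includes the energy used on pickups, random charging times, and the depot queue. Every design that attains this order keeps $\Theta(\lambda^{3/4})$ vehicles idle and has mean pickup time $\Theta(\lambda^{-1/4})$. A dispatcher that narrows its choice to $d$ vehicles before seeing the destination loses $\Omega(\lambda/d)$ (Corollary 1).

**Profit maximization.** When fares are high enough to cover a dedicated cycle for any trip, the loss against the fluid profit is $\Omega(\lambda^{3/4})$ and $O(\lambda^{3/4}\log\lambda)$ (Theorem 3).

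### 1.2. Related Work

**Fluid and queueing models of shared fleets.** Braverman et al. (2019) and Banerjee et al. (2022) justify fluid-based controls in zone networks without batteries, and Benjaafar et al. (2022) derive fleet-sizing rules for such networks. Our policy uses the same product-form tools. Our benchmark is a continuous-space, path-based counterpart of the program of Afèche et al. (2026) with destination-dependent fulfillment and duration-dependent energy use. Unlike them, we price the fleet size, count the energy needed to reach the depot, and neglect energy used while idle.

**Spatial capacity planning.** The tradeoff between idle vehicles and pickup times goes back to Arnott (1996). Besbes et al. (2022) show that it replaces square-root staffing (Halfin and Whitt 1981) by a two-thirds rule. The closest work is Varma et al. (2025). Using an aggregate differential-equation model with dispersed chargers and no set-up time, they obtain fleet exponents in $(1/2,2/3]$. Our larger exponent concerns a different charging technology and does not contradict theirs.

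**Matching and packing.** Kanoria (2021) shows that dynamic matching with $m$ free units costs $\Theta(m^{-1/d})$ per match in dimension $d\ge2$, when supply and demand are independent and uniform. Our exponent is the one this rate suggests for $d=3$. Here, however, the third coordinate is generated by the policy, a shortfall in it is infeasible, and the cost of a surplus has to be derived. Our multiscale policy in Section 5 borrows the dyadic hierarchy used by Ajtai et al. (1984) and by Kanoria. Fitting trips into a battery resembles stochastic bin packing, in which perfect packability governs waste (Courcoubetis and Weber 1986). Our repacking argument starts from the tour-partitioning idea of Haimovich and Rinnooy Kan (1985) and removes its reconnection cost.

## 2. Model and Problem Formulation

### 2.1. Model Primitives

**City and demand.** The city is a compact convex set $\mathcal X\subset\mathbb R^2$, and the depot $D$ may lie inside or outside it. We choose units so that $\mathcal X\cup\{D\}$ has diameter one. In particular, the area $|\mathcal X|$ is at most one. Trips have a minimum length $\ell_0>0$, and $\mathcal X$ contains a disc of radius $6\ell_0$, whose center we call $o$. Let
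$$\Omega=\{(x,y)\in\mathcal X^2:|x-y|\ge\ell_0\}.$$
Requests from $x$ to $y$ arrive as a Poisson process with intensity $\lambda g(x,y)$. The probability density $g$ vanishes outside $\Omega$. On $\Omega$ it is Lipschitz and satisfies $0<g_{\min}\le g\le g_{\max}$.

**Vehicles.** There are $S$ vehicles with range $R\ge5$. They move at unit speed and use one unit of charge per unit distance. A vehicle is *idle* if it is standing still and not being charged. Each request is either lost or assigned on arrival to a vehicle that is already idle. That vehicle drives straight to the origin and then to the destination. Vehicles may also drive empty, and they must always retain enough charge to reach the depot. Initially they are parked at $D$, fully charged.

**Depot.** There are $C$ chargers. A session that adds $e$ units of charge occupies a charger for time $\xi(\psi_1+\psi_2e)$, where $\psi_1>0$ and $\psi_2\ge0$. The factors $\xi$ are i.i.d., nonnegative, and bounded, with mean one. Each is revealed only as its session runs. Partial charging is allowed, and vehicles may wait for a charger.

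**Control.** A *design* consists of $S$, $C$, and a nonanticipating policy. The policy may be randomized and history-dependent. It knows all primitives and sees each request's destination on arrival.

### 2.2. Problem Formulation

Over the horizon $[0,T]$, let $\Delta_T$ be the expected distance driven per unit time, and let $\lambda\rho_T$ be the expected pickup distance per unit time. Let $m_T$ be the time-averaged expected number of idle vehicles, and let $\lambda TF_T(x,y)$ be the density of the expected number of accepted requests. The cost of a design is
$$J=\limsup_{T\to\infty}J_T,\qquad J_T=c_vS+c_cC+c_d\Delta_T+c_w\lambda\rho_T,$$
where $c_v,c_w>0$ and $c_c,c_d\ge0$. The last term prices the time riders wait for pickup.

A design *meets service level* $\alpha$ if $\int(\alpha g-F_T)_+\to0$ as $T\to\infty$. Thus it cannot reach its target by neglecting particular origins or destinations. Let $J^\star(\lambda)$ be the infimum of $J$ over such designs.

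We next define the fluid benchmark. A *tour* is a nonempty sequence of trips $(x_1,y_1),\dots,(x_n,y_n)\in\Omega$ such that the polygon $Dx_1y_1\cdots x_ny_nD$ has length $L\le R$. A tour has at most $M=\lfloor R/\ell_0\rfloor$ trips, and a one-trip tour has length at most three. A *plan* is a finite measure $X$ on tours whose trips, counted with multiplicity, have a density between $\alpha g$ and $g$. Set
$$\Phi(X)=\int(\tau+aL)\,dX,\qquad v^\star=\inf_{X\text{ a plan}}\Phi(X),\tag{1}$$
where $\tau=(c_v+c_c)\psi_1$ is the cost of a set-up and $a=c_v+c_d+(c_v+c_c)\psi_2$ is the cost of a unit of distance. Deleting a trip never lengthens a tour, so plans with density exactly $\alpha g$ suffice in (1).

Unless stated otherwise, constants may depend on all primitives except $\lambda$. Proofs are in the Appendix.

## 3. The Value of Range

Our first result compares an arbitrary plan with the fluid optimum.

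**Theorem 1.** *Let $\alpha\in(0,1]$. There are constants $A$ and $R_0$, depending only on $\mathcal X$, $\ell_0$, $g$, and $\alpha$, with the following property. If $R\ge R_0$, then every plan $X$ has a set $\mathcal E$ of tours such that $X(\mathcal E)\le A/R^2$ and*
$$\Phi(X)-v^\star\ \ge\ \frac{\tau}{2R}\int_{\mathcal E^c}(R-L)\,dX.$$

Every plan has mass at least $\alpha\ell_0/R$, so the exceptional tours form a fraction $O(1/R)$ of the total. From now on we take $R_0\ge\max\{5,5A/(\alpha\ell_0)\}$.

Theorem 1 applies even when each leftover is far too small to hold another trip. The reason is that leftovers can be collected. Tours exchange trips until most are exactly full and a few are at most half full. The latter can then be merged in pairs, which saves depot visits.

These exchanges must create no empty driving, since the leftovers that concern us are only of order $\lambda^{-1/4}$. We therefore join the rearranged pieces by *connectors* made entirely of trips that the plan already serves. A fixed-point argument ensures that the connectors and the pieces together reproduce the original trips exactly.

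## 4. The Three-Quarters Law

**Theorem 2.** *Let $\alpha\in(0,1)$.*

*(i) If $R\ge5$, then $J^\star(\lambda)\le\lambda v^\star+O(\lambda^{3/4})$ as $\lambda\to\infty$.*

*(ii) If $R\ge R_0$, there is $c>0$ such that $J^\star(\lambda)\ge\lambda v^\star+c\lambda^{3/4}$ for all $\lambda\ge1$.*

### 4.1. A Tradeoff That Every Policy Faces

A vehicle's *cycle* runs from the end of one charging session, or from time zero, to the start of the next. Let $\lambda TX_T$ be the expected counting measure of the tours served in nonempty cycles completed by time $T$. The trip density $f_T$ of $X_T$ is at most $g$. Adding one-trip tours with density $(\alpha g-f_T)_+$ gives a plan $\widehat X_T$. Write $\sigma_T=\Phi(\widehat X_T)-v^\star$.

We say that a policy *uses shortlists of size $d$* if it selects at most $d$ candidate vehicles for each request before seeing the destination, and then assigns one of them or rejects the request.

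**Proposition 1.** *Let $\alpha\in(0,1]$ and $R\ge R_0$. There is $c>0$ such that every design satisfies:*

*(i) $J_T\ge\lambda\Phi(X_T)+c_vm_T+c_w\lambda\rho_T-o(1)$ as $T\to\infty$;*

*(ii) $\sigma_T\ge c/\max\{1,m_T\rho_T^2\}$ for all $T$;*

*(iii) $\sigma_T\ge c/d$ for all $T$, if its policy uses shortlists of size $d\ge1$.*

Part (ii) links the three ways of paying for randomness: keeping vehicles idle, sending them farther to pickups, and running less efficient cycles. A near-optimal design must use all three.

**Corollary 1.** *Let $\alpha\in(0,1)$ and $R\ge R_0$, and consider designs that meet service level $\alpha$.*

*(i) If $J\le\lambda v^\star+O(\lambda^{3/4})$ as $\lambda\to\infty$, then over sufficiently long horizons $m_T=\Theta(\lambda^{3/4})$ and $\rho_T=\Theta(\lambda^{-1/4})$.*

*(ii) If the policy uses shortlists of size $d$, then $J\ge\lambda v^\star+c\lambda/d$.*

The case $d=1$ includes nearest-vehicle dispatch and every other rule that picks the vehicle without regard to the destination. Such rules lose a constant amount per request, however charging and repositioning are managed. A rule that chooses among the $d$ nearest vehicles needs $d=\Omega(\lambda^{1/4})$ to attain the optimal order.

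### 4.2. A Policy That Attains the Bound

Let $\delta=\lambda^{-1/4}$. We shorten the tours of a near-optimal plan by $O(\delta)$ to leave energy for pickups. We then divide both the city and the battery into cells of width of order $\delta$. Each pair of a spatial cell and an energy budget is a *station* at which vehicles wait. An arriving request is sent to a station drawn from the plan, conditionally on its origin and destination.

There are $O(\delta^{-3})$ stations. Because $\alpha<1$, each holds $O(1)$ vehicles on average. Pickups and rounding cost $O(\lambda\delta)$, so both losses are $O(\lambda^{3/4})$. Random charging times are absorbed by a margin of only $O(\sqrt\lambda\log\lambda)$ chargers above the load that the policy budgets. The exponent therefore comes from dispatching, and queueing at the depot does not change it.

## 5. Extension: Profit Maximization

Now drop the service constraint, and let a served request pay a bounded measurable fare $r(x,y)$. Let $P^\star(\lambda)$ be the supremum over designs of $\liminf_T(\lambda\int rF_T-J_T)$. Assume $r\ge\tau+3a$, so that every fare covers a one-trip tour. It is then optimal in the fluid model to serve all demand, at a profit per request of $p^\star=\int rg-v^\star$. In this section $v^\star$ and $R_0$ are evaluated at $\alpha=1$.

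**Theorem 3.** *Suppose that $r\ge\tau+3a$ and $R\ge R_0$. There are $c,c'>0$ such that, for all large $\lambda$,*
$$c\lambda^{3/4}\le\lambda p^\star-P^\star(\lambda)\le c'\lambda^{3/4}\log\lambda.$$
*The second inequality needs only $R\ge5$.*

The policy of Section 4.2 relies on spare demand to keep its queues short, and none is available here. We replace it by a hierarchy in which a share of order $2^{-j}$ of the tours reserves enough energy for pickups of length $2^j\delta$. Vehicles on these tours take the requests that finer levels leave over.

## 6. Conclusion

With a central depot and a long-range battery, the SoC acts as a third matching dimension in our model. This raises the cost of randomness to order $\lambda^{3/4}$, and a static randomized dispatch rule attains that order at any fixed service level below one.

The results have several limits. The constant $R_0$ produced by our proof is large, and we have not estimated the size of the effect at present fleet sizes. The lower bound does not cover advance reservations, delayed assignment, or dispatching vehicles that are still moving, any of which might lower the exponent. We also do not know whether the logarithm in Theorem 3 can be removed. Multiple depots and time-varying demand remain open.

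## Appendix. Proofs

### A.1. Proofs of Results in Section 3

Put
$$\kappa=\frac1{2\pi\ell_0^2},\qquad N=\lceil2/\ell_0\rceil,\qquad L_0=8N\ell_0+5,\qquad g_0=\frac{\alpha g_{\min}}2.$$
Fix $\varepsilon>0$ and $H$ such that
$$8\kappa\varepsilon\le g_0,\qquad 12\kappa\varepsilon\Big(1+\frac1{g_0}\Big)\le1,\qquad H\ge\max\Big\{4L_0,\ 24(4N+2),\ \frac{96\kappa(g_{\max}+N\kappa)}{g_0}\Big\}.\tag{2}$$
None of these constants depends on $R$.

Call a tour *short* if $L\le R/2$. To *double* a short tour is to list its trips twice and halve its mass. This preserves the trip density and lowers $\Phi$ by at least $\tau/2$ per unit of original mass.

#### A.1.1. Auxiliary Results

In this subsection $Y$ is a plan with no short tours. A tour with $n$ trips has $L\le3n$, and $\int n\,dY\le1$. Hence $\int L\,dY\le3$, and $Y$ has mass at most $6/R$.

The *stops* of a tour are $x_1,y_1,\dots,x_n,y_n$, in that order. Under $Y$ they have density at most $2g_{\max}$. Given a Borel set $Z\subset\mathcal X$, we use the following terms.

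- A stop is *good* if it lies outside $Z$. A trip is *blocked* if neither of its endpoints is good.
- Removing the two depot legs and the $b$ blocked trips of a tour leaves $b+1$ pieces. In each piece, the part from the first good stop to the last is a *stretch* if its length is at least $H$.
- The part of a tour outside its stretches is *frozen*.
- A stop is *exposed* unless it comes strictly between the first and last stops of a stretch.

Any three consecutive stops include both endpoints of some trip. Hence each piece has length at most two before its first good stop and at most two after its last. A piece with no good stop has length at most one. It follows that
$$\text{frozen length}\le(b+2)+(b+1)(H+4)\le(b+1)(H+6).\tag{3}$$
The exposed stops are exactly the ends of stretches and the endpoints of frozen trips. By (3), a tour has at most $2(b+1)(H+7)/\ell_0$ of them.

**Lemma 1.** *For all sufficiently large $R$, uniformly in $Y$, there are Borel sets $Z$ and $G\subset\Omega\cap(\mathcal X\setminus Z)^2$ such that:*

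*(a) $\int(b+1)\,dY\le12/R$;*

*(b) the ends of stretches have density at most $\varepsilon$;*

*(c) the trips inside stretches have density at least $g_0$ on $G$;*

*(d) for each $x\in\mathcal X\setminus Z$, both $\{y:(x,y)\in\Omega\setminus G\}$ and $\{y:(y,x)\in\Omega\setminus G\}$ have area at most $\varepsilon(1+1/g_0)$.*

*Proof.* Let $\varphi_Z$ be the density of exposed stops. Blocked trips have mass at most $g_{\max}|Z|^2$. With $A_1=2(H+7)/(\ell_0\varepsilon)$, Markov's inequality gives
$$|\{\varphi_Z>\varepsilon\}|\le A_1\big(g_{\max}|Z|^2+6/R\big).$$
Put $\zeta=12A_1/R$, and take $R$ so large that $\zeta\le\varepsilon$ and $g_{\max}\zeta^2\le6/R$. Then $|Z|\le\zeta$ implies $|\{\varphi_Z>\varepsilon\}|\le\zeta$.

If $Z\subset Z'$, every stretch for $Z'$ lies within a stretch for $Z$, so $\varphi_Z\le\varphi_{Z'}$ almost everywhere. Define $Z_0=\emptyset$ and $Z_{k+1}=Z_k\cup\{\varphi_{Z_k}>\varepsilon\}$. By monotonicity, $Z_{k+1}$ equals $\{\varphi_{Z_k}>\varepsilon\}$ up to a null set. Induction gives $|Z_k|\le\zeta$, so $Z=\bigcup_kZ_k$ also has area at most $\zeta$. This proves (a).

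Each tour has finitely many stops, so its exposed stops for $Z_k$ and for $Z$ agree once $k$ is large. Thus $\varphi_{Z_k}\uparrow\varphi_Z$, and $\varphi_Z\le\varepsilon$ almost everywhere outside $Z$. This proves (b).

Let $f^{\rm fr}$ be the density of frozen trips. Both of its marginals are at most $\varepsilon$ almost everywhere outside $Z$. Add the null set where this fails to $Z$, which affects $Y$-almost no tour. Let $G$ consist of the pairs in $\Omega\cap(\mathcal X\setminus Z)^2$ with $f^{\rm fr}\le g_0$. The total trip density is at least $2g_0$ on $\Omega$, which gives (c). Markov's inequality and $|Z|\le\varepsilon$ give (d). ∎

Fix these sets $Z$ and $G$.

**Lemma 2 (Connectors).** *For $x,y\in\mathcal X\setminus Z$ and $\ell\in[L_0-3,L_0+3]$, there is a random path from $x$ to $y$ of length exactly $\ell$, consisting of $4N+2$ trips in $G$. Its law is measurable in $(x,y,\ell)$, and its expected trip measure satisfies*
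$$\Gamma(x,y,\ell)\le2\kappa\,(\delta_x\otimes\mathrm{Leb}+\mathrm{Leb}\otimes\delta_y)+8N\kappa^2\,\mathrm{Leb}\otimes\mathrm{Leb},\tag{4}$$
*where $\delta_x$ denotes a point mass.*

*Proof.* Choose $z$ uniformly among the points within $2\ell_0$ of $o$ and at distance at least $\ell_0$ from both $x$ and $y$. This set has area at least $2\pi\ell_0^2$, so $z$ has density at most $\kappa$. By the choice of $N$ and $L_0$,
$$t=\frac{\ell-|x-z|-|z-y|}{4N}\in[2\ell_0,3\ell_0].$$
Independently, let $U$ be uniform on $[-\ell_0,\ell_0]$ and let $\mathbf e$ be a uniform unit vector. Put $w^\pm=z+(t\pm U)\mathbf e$. These points lie in $\mathcal X$ at distance at least $\ell_0$ from $z$. Given $z$, each has density at most $1/(4\pi\ell_0^2)\le\kappa$.

Travel from $x$ to $z$, make $N$ round trips to each of $w^+$ and $w^-$, and finish at $y$. The length is $\ell$. The path uses six ordered pairs, all in $\Omega$. If $(x,z)\in G$, then $z\notin Z$, so Lemma 1(d) applies at $z$ as well as at $x$ and $y$. Hence the probability that some pair lies outside $G$ is at most $6\kappa\varepsilon(1+1/g_0)\le1/2$. Conditioning on the complementary event at most doubles each density, which gives (4). ∎

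**Lemma 3 (Exact repacking).** *Assign each stretch a new, possibly random, length of at least $2L_0$, so that the total expected length of stretches under $Y$ is unchanged. Then the stretches can be replaced by random paths of trips and empty moves, with the same ends and exactly the new lengths, without changing the trip density.*

*Proof.* Let $\varsigma$ be the measure on stretches induced by $Y$, and let $s$ be its mass. Then $s\le3/H$, and we may assume $s>0$. Write $I^-$, $I^+$, and $|I|$ for the start, end, and length of a stretch $I$. Since $H\ge4L_0$,
$$\Lambda:=\int(|I|-2L_0)\,d\varsigma\ge sH/2.$$

A *link* is the part of a stretch between consecutive good stops, together with the record of which of its segments are trips. Links have length at most three. Discard those of length zero, and let $\nu$ be the measure on the remaining links induced by $Y$. By Lemma 1(c), single-trip links have density at least $g_0$ on $G$.

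*Step 1: The trips needed for connectors.* Let $\mathcal W$ be the set of measures $\omega$ with $0\le\omega\le\nu$ and total length $\Lambda$. It contains a multiple of $\nu$ and is complete in the total variation norm. For $\omega\in\mathcal W$, sample a link $e$ and a number $h\in(0,|e|]$ from the probability measure $d\omega(e)\,dh/\Lambda$. Let $\Pi_\omega$ be the joint law of the end point $z$ of $e$ and of $h$. Define
$$\mathcal K\omega=\iint\big[\Gamma(I^-,z,L_0+h)+\Gamma(z,I^+,L_0-h)\big]\,d\Pi_\omega(z,h)\,d\varsigma(I).$$
This is a measure on single-trip links in $G$, with total length $2L_0s$. Under $\Pi_\omega$, the point $z$ has density at most $6g_{\max}/\Lambda$. By (4), Lemma 1(b), and (2), the density of $\mathcal K\omega$ is at most
$$4\kappa\varepsilon+4\kappa s\,\frac{6g_{\max}}\Lambda+16N\kappa^2s\ \le\ 4\kappa\varepsilon+\frac{48\kappa(g_{\max}+N\kappa)}H\ \le\ g_0.$$
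Hence $\mathcal K\omega\le\nu$, and $\omega\mapsto\nu-\mathcal K\omega$ maps $\mathcal W$ into itself.

*Step 2: A fixed point.* We have $\|\Pi_\omega-\Pi_{\omega'}\|\le3\|\omega-\omega'\|/\Lambda$. Therefore
$$\|\mathcal K\omega-\mathcal K\omega'\|\le\frac{6(4N+2)s}{\Lambda}\|\omega-\omega'\|\le\tfrac12\|\omega-\omega'\|.$$
The contraction principle gives $\omega\in\mathcal W$ with
$$\omega+\mathcal K\omega=\nu.\tag{5}$$
For a measure on paths, consider the measure of start points minus the measure of end points. By telescoping, this difference is the same for $\nu$, for $\varsigma$, and for $\mathcal K\omega$. By (5), it vanishes for $\omega$.

*Step 3: Rebuilding the stretches.* Since the start and end marginals of $\omega$ agree, there is a stationary Markov sequence of links, with marginal proportional to $\omega$, in which each link starts where the previous one ends. Traverse it at unit speed and take the time-stationary version, given by the Palm inversion formula (Baccelli and Brémaud 2003, Chapter 1). At any time $t$, the end point $z_t$ and remaining length $h_t$ of the current link have law $\Pi_\omega$. The links that start during $(0,t]$ have expected measure $t\omega/\Lambda$.

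For a stretch $I$ with new length $\ell'$, put $t=\ell'-2L_0$ and concatenate:

1. a connector from $I^-$ to $z_0$ of length $L_0+h_0$;
2. the links that start during $(0,t]$, which lead from $z_0$ to $z_t$ and have total length $t+h_t-h_0$;
3. a connector from $z_t$ to $I^+$ of length $L_0-h_t$.

The total length is exactly $\ell'$. The expected values of $t$ integrate to $\Lambda$ over all stretches, so the middle parts contribute $\omega$. The connectors contribute $\mathcal K\omega$. By (5), the link measure is again $\nu$, so the trip density is unchanged. ∎

#### A.1.2. Proof of the Main Result

*Proof of Theorem 1.* Double the short tours of $X$ repeatedly until none is short. This terminates because a tour has at most $M$ trips. The resulting plan $Y$ dominates $X$ on tours that are not short, and
$$\Phi(X)-\Phi(Y)\ge\frac\tau2X\{L\le R/2\}\ge\frac\tau{2R}\int_{\{L\le R/2\}}(R-L)\,dX.\tag{6}$$

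Apply Lemma 1 to $Y$. For each tour, let $L^-$ be its frozen length plus $2L_0$ times its number of stretches. By (3) and Lemma 1(a), $\int L^-dY\le12(H+6+2L_0)/R$. Let $\mathcal E$ be the set of tours with $L>R/2$ and $L^->R/2$. Then
$$X(\mathcal E)\le Y(\mathcal E)\le A/R^2,\qquad A=24(H+6+2L_0).$$

A tour of $Y$ outside $\mathcal E$ has $L^-\le R/2<L$, so it has a stretch. With probability $(R-L)/(R-L^-)$, assign length $2L_0$ to all its stretches. Otherwise lengthen its first stretch by $R-L$. Its new total length is $L^-$ or $R$, with mean $L$. Keep all stretch lengths unchanged on $\mathcal E$.

Lemma 3 realizes these lengths, and straightening consecutive empty moves can only shorten the resulting tours. We obtain a plan of cost at most $\Phi(Y)$ whose short tours have mass at least $R^{-1}\int_{\mathcal E^c}(R-L)\,dY$. Doubling those tours shows that
$$\Phi(Y)-v^\star\ge\frac\tau{2R}\int_{\mathcal E^c}(R-L)\,dY.$$
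Adding (6) completes the proof. ∎

### A.2. Proofs of Results in Section 4

#### A.2.1. Auxiliary Results

**Lemma 4 (Reserving energy).** *Let $\alpha\in(0,1]$, $R\ge5$, and $\epsilon\in(0,1/2]$. For every plan $X$ with density $\alpha g$, there is a plan with the same density, tour lengths at most $R-\epsilon$, and cost at most $\Phi(X)+O(\epsilon)$.*

*Proof.* Apply the map $\mathcal T(x)=o+(1-\epsilon)(x-o)$ to every stop. The length from $x_1$ to $y_n$ is multiplied by $1-\epsilon$. Each depot leg grows by at most $\epsilon$ and remains at most one. If the length from $x_1$ to $y_n$ was at least three, the tour shrinks by at least $\epsilon$. Otherwise its new length is at most $5-3\epsilon$. In both cases the new length is at most $R-\epsilon$, and the total cost rises by $O(\epsilon)$.

The new trip density is $\alpha g_\epsilon$, where $g_\epsilon(x,y)=(1-\epsilon)^{-4}g(\mathcal T^{-1}x,\mathcal T^{-1}y)$. If $(x,y)\in\Omega\cap(\mathcal T\mathcal X)^2$, its preimage lies in $\Omega$, so $g_\epsilon\ge g-O(\epsilon)$ there. The rest of $\Omega$ has measure at most $4\epsilon$. Thus $\int(g-g_\epsilon)_+=O(\epsilon)$.

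Delete each trip with probability $(1-g/g_\epsilon)_+$, and discard empty tours. Cover the remaining deficit by one-trip tours, at cost $O(\epsilon)$. ∎

**Stations at resolution $\delta$.** Consider a finite measure $X$ on tours of length at most $R-6M\delta$. Divide the plane into squares of side $\delta/2$, and fix a point of $\mathcal X$ in each square that meets $\mathcal X$. Let $\hat x$ be the point chosen in the square of $x$, and put $\hat x_{n+1}=D$.

Give the launch the budget $|D-\hat x_1|$, and give leg $i$ the budget
$$2\delta+|\hat x_i-y_i|+|y_i-\hat x_{i+1}|,$$
each rounded up to a multiple of $\delta$. The budget of leg $i$ covers the drive from $\hat x_i$ to any origin in the same square, then to $y_i$, and then to $\hat x_{i+1}$. Let $k_i$ be the sum of the budgets of legs $i,\dots,n$, and let $k_0$ also include the launch. Then
$$k_0\le L+6M\delta\le R.\tag{7}$$

The *station* $q_i$ is the pair formed by the square of $x_i$ and $k_i$, and $q_{n+1}$ is the depot. There are $O(\delta^{-3})$ stations. Let $\mu_q$ be the mass of visits to $q$, omitting stations with $\mu_q=0$. Let $P_q$ be the law of $(x_i,y_i,q_{i+1})$ over these visits.

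Now generate routes by drawing $q_1$ as under $X$ and then applying the kernels $P_q$. Budgets strictly decrease along a route, so induction on decreasing budgets shows that each station again has visit mass $\mu_q$. The trip density is therefore unchanged. The total budget $k_0$ of a route is determined by $q_1$, so its distribution is unchanged as well.

**Product form.** We use the following standard result (Baskett et al. 1975, Barbour 1976, Kelly 1979, Chapter 3). Consider an open network with independent Poisson arrivals on finitely many routes. Suppose each node is one of two types:

- a first-come-first-served exponential server with a route-independent rate and utilization $u<1$;
- an infinite-server node with arbitrary route-dependent service times of finite mean.

In steady state the node populations are independent. They are geometric with mean $u/(1-u)$ at nodes of the first type and Poisson at nodes of the second. The departures from the network form independent Poisson processes, one for each route.

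#### A.2.2. Proofs of the Main Results

*Proof of Proposition 1.* (i) Every completed cycle is followed by a charging session. Sessions started by time $T$ add at least as much energy as the total distance driven, less $SR$. Each factor $\xi$ is independent of the past when its session starts, and at most $C$ sessions, each of bounded length, are unfinished at $T$. The time-averaged expected number $B_T$ of busy chargers thus satisfies
$$B_T\ge\lambda\psi_1\int dX_T+\psi_2\Delta_T-O(1/T).$$
Moreover, $S\ge\Delta_T+B_T+m_T$, $C\ge B_T$, and $\Delta_T\ge\lambda\int L\,dX_T$. Substituting these bounds into $J_T$ proves (i).

(ii) Put $\eta=\alpha\ell_0/(5R)$. The plan $\widehat X_T$ has mass at least $5\eta$, and its exceptional set from Theorem 1 has mass at most $\eta$. For $\delta\in(0,1]$, call a tour *tight* if $R-L<\delta$. One-trip tours are not tight, so all tight tours come from actual cycles. We divide these cycles into three groups according to their last trip $(x,y)$.

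Write $u=|x-y|+|y-D|$ and $u_0=|x-D|$, so that $u_0\le1$ and $u_0\le u\le2$. For fixed $x$, the level curves of $u$ are ellipses enclosing area $\frac\pi4u\sqrt{u^2-u_0^2}$. Fix $\theta\in(0,1]$ with $3g_{\max}\sqrt\theta\le\eta$. At $u=u_0+\theta$ the area is at most $3\sqrt\theta$. On $[u_0+\theta,2]$ its derivative in $u$ is at most $2\pi/\theta$.

*Group 1: $u\le u_0+\theta$.* Since $f_T\le g$, this group has mass at most $3g_{\max}\sqrt\theta\le\eta$.

*Group 2: the last pickup is longer than $\bar\rho=\rho_T/\eta$.* By Markov's inequality, this group has mass at most $\eta$.

*Group 3: all other tight cycles.* Fix a time and a vehicle that is idle just before it. If a request $(x,y)$ arriving then is the last one in this vehicle's cycle, the tour has length $L_{\rm past}(x)+u$. Here $L_{\rm past}(x)$ is determined by $x$ and the trips already served in the cycle. Tightness confines $u$ to an interval of length $\delta$. So for each $x$, the destinations that could place the cycle in Group 3 have area at most $2\pi\delta/\theta$. In addition, $x$ must lie within $\bar\rho$ of the vehicle.

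This set of requests is determined before the arrival. Summing over idle vehicles and applying the compensation formula for Poisson processes bounds the mass of Group 3 by
$$m_T\,g_{\max}\cdot\pi\bar\rho^2\cdot\frac{2\pi\delta}\theta.$$
This is at most $\eta$ for $\delta=c_1/\max\{1,m_T\rho_T^2\}$ with a suitable constant $c_1\in(0,1]$.

Tours of mass at least $\eta$ are therefore neither exceptional nor tight. Theorem 1 gives $\sigma_T\ge\tau\eta\delta/(2R)$.

(iii) Merge Groups 2 and 3. Given the past and the origin $x$, at most $d$ vehicles are eligible, and they are chosen without knowledge of $y$. The merged group thus has mass at most $d\,g_{\max}\cdot2\pi\delta/\theta$. Take $\delta=c_2/d$ for a small constant $c_2$, and conclude as in (ii). ∎

*Proof of Theorem 2(i).* Let $\delta=\lambda^{-1/4}$ and $\alpha'=\alpha/(1-\delta)$. For large $\lambda$, we have $\alpha'\le(1+\alpha)/2$ and $6M\delta\le1/2$. Take a plan with density $\alpha g$ and cost at most $v^\star+\delta$. Apply Lemma 4 with $\epsilon=6M\delta$, and multiply the result by $1/(1-\delta)$. Call this measure $X$, and form its stations at resolution $\delta$. Its trip density is $\alpha'g$, and by (7),
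$$\int(\tau+ak_0)\,dX\le v^\star+O(\delta).\tag{8}$$

*Step 1: A network of tokens.* The measure $\mu_qP_q(dx,dy,q')$ has $(x,y)$-marginal $\alpha'g$. Label each arriving request with a pair $(q,q')$ drawn from its conditional law given $(x,y)$. The requests labeled $q$ then form independent Poisson processes with rates $\lambda\mu_q/\alpha'$ and i.i.d. marks of law $P_q$.

The policy simulates *tokens*, launched at Poisson rate $\lambda\int dX$ toward first stations drawn as under $X$. Each move lasts exactly its budget. A request labeled $(q,q')$ sends the first token waiting at $q$ to $q'$, and is lost if no token is waiting. On reaching the depot, a token stays for time $\xi(\psi_1+\psi_2k_0)$, with a fresh factor $\xi$, and disappears. We start this network in steady state.

Marks are independent of arrival times. Each token's sequence of marks is therefore independent of the history at its launch, and may be regarded as drawn then. So the product-form result applies to the network up to the depot. Every station has utilization $\alpha'$, and the tokens at the depot form an $M/G/\infty$ queue.

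Let $N_D$ and $N_{\rm tot}$ be the numbers of tokens at the depot and in total. Then $N_D$ is Poisson with mean $\lambda\int(\psi_1+\psi_2k_0)\,dX$, and
$$\mathbb EN_{\rm tot}=\lambda\int k_0\,dX+\mathbb EN_D+O(\delta^{-3}),\qquad\operatorname{Var}N_{\rm tot}=O(\lambda).$$

*Step 2: Vehicles and chargers.* Set
$$S=\lceil\mathbb EN_{\rm tot}+\lambda^{3/4}\rceil,\qquad C=\lceil\mathbb EN_D+\sqrt\lambda\log\lambda\rceil+1.$$
When a token is launched, a parked, fully charged vehicle accompanies it if one is available. Requests taken by unaccompanied tokens, including those present at time zero, are lost. The budgets ensure that an accompanying vehicle can keep pace with its token and uses at most $k_0\le R$ units of charge.

Suppose that an accompanied token finds fewer than $C-1$ other tokens at the depot. Its vehicle then charges to full on one of the first $C-1$ chargers, and the token uses that session's factor $\xi$. The token stays at least as long as the session lasts. Hence this rule is nonanticipating, and one of those chargers is always free when needed. Otherwise the vehicle queues at the last charger, and the token draws its own $\xi$. In either case the vehicle parks after charging, and the law of the token network is unaffected.

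*Step 3: Service level.* A launch is unaccompanied only if $N_{\rm tot}\ge S$ or the last charger is busy. By Chebyshev's inequality, the first event has probability $O(\lambda^{-1/2})$. Tokens reach the depot as a Poisson process, so they see the stationary law of $N_D$. A Chernoff bound gives $\mathbb P(N_D\ge C-1)=O(\lambda^{-2})$. The last charger thus receives $O(1/\lambda)$ expected work per unit time, which bounds the expected fraction of time it is busy.

Launches are Poisson, so the expected fraction that is unaccompanied is $O(\lambda^{-1/2})$. This is at most $\delta$ for large $\lambda$. Whether a token is accompanied is independent of its future marks. The trips of accompanied tokens launched in $[0,T]$ therefore have expected density at least $\lambda T(1-\delta)\alpha'g=\lambda T\alpha g$. At most $SM$ of them are accepted after time $T$, so the service level is met.

*Step 4: Cost.* Every pickup has length at most $\delta$, and $\Delta_T\le\lambda\int k_0\,dX$. By (8),
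$$J\le\lambda\int(\tau+ak_0)\,dX+O(\delta^{-3}+\lambda^{3/4}+\lambda\delta)\le\lambda v^\star+O(\lambda^{3/4}).\qquad∎$$

*Proof of Theorem 2(ii) and Corollary 1.* At most $SM$ accepted trips belong to unfinished cycles, so $\int|F_T-f_T|\to0$. For a design that meets the service level, it follows that $\Phi(\widehat X_T)-\Phi(X_T)\to0$. Proposition 1(i) becomes
$$J_T-\lambda v^\star\ge c_vm_T+c_w\lambda\rho_T+\lambda\sigma_T-o(1).\tag{9}$$
By Proposition 1(ii), either $\sigma_T\ge c$ or
$$m_T\,(\lambda\rho_T)^2\,(\lambda\sigma_T)\ge c\lambda^3.\tag{10}$$
In the first case, $\lambda\sigma_T\ge c\lambda^{3/4}$ for $\lambda\ge1$. In the second, the arithmetic–geometric mean inequality applies to the four factors in (10). Either way,
$$c_vm_T+c_w\lambda\rho_T+\lambda\sigma_T\ge c_3\lambda^{3/4}\tag{11}$$
for a constant $c_3>0$. This proves Theorem 2(ii).

If $J\le\lambda v^\star+O(\lambda^{3/4})$, then by (9) each of $m_T$, $\lambda\rho_T$, and $\lambda\sigma_T$ is $O(\lambda^{3/4})$ for large $T$. For large $\lambda$ this excludes $\sigma_T\ge c$, and (10) forces each to be $\Omega(\lambda^{3/4})$. This proves Corollary 1(i). Part (ii) follows from (9) and Proposition 1(iii). ∎

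### A.3. Proofs of Results in Section 5

*Proof of Theorem 3.* Take $\alpha=1$. For any design, $r\ge\tau+3a$ implies
$$\Phi(\widehat X_T)\le\Phi(X_T)+\int r(g-f_T).$$
Together with Proposition 1(i) and $\int|F_T-f_T|\to0$, this gives
$$\lambda\int rF_T-J_T\le\lambda p^\star-(c_vm_T+c_w\lambda\rho_T+\lambda\sigma_T)+o(1).$$
Inequality (11) used only Proposition 1(ii), so the first bound follows. We now construct a design that attains the second.

*Step 1: Levels.* Let $\delta=\lambda^{-1/4}$, $\delta_j=2^j\delta$, and $w_j=2^{-j-1}$. Let $\bar\jmath$ be the largest $j$ with $6M\delta_j\le1/2$. Then $\bar\jmath=O(\log\lambda)$ and $w_{\bar\jmath}=O(\delta)$.

Start from a plan of cost at most $v^\star+\delta$. For each $j=0,\dots,\bar\jmath$, apply Lemma 4 with $\epsilon=6M\delta_j$, multiply the result by $w_j$, and form separate level-$j$ stations at resolution $\delta_j$. Use nested grids. Together the levels have trip density $(1-w_{\bar\jmath})g$. Since $w_j\delta_j=\delta/2$, the sum over levels of $\int(\tau+ak_0)$ is at most $v^\star+O(\delta\log\lambda)$.

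Launch tokens as before, but change how they leave stations. Put $n_j=2^jB\log\lambda$, where $B=32g_{\max}/g_{\min}$. Each token waiting at a level-$j$ station $q$ departs independently at rate $\lambda\mu_q/n_j$ and draws $(y,q')$ from $P_q$. All nodes now have infinitely many servers. The station populations $N_q$ are therefore independent Poisson variables with means $n_j$. Their total mean is
$$\sum_jO(\delta_j^{-3}n_j)=O(\delta^{-3}\log\lambda).$$

*Step 2: Triggering departures by requests.* Let $u_q(y)$ be the density of the $y$-marginal of $\mu_qP_q$. For a square $Q$, write $g(Q,y)=\int_Qg(x,y)\,dx$. If $Q$ has level $j$, the functions $u_q$ of its level-$j$ stations sum to $w_jg(Q,\cdot)$. Define
$$W(Q,y)=\sum_{i\le j}\ \sum_{\substack{q\text{ of level }i\\ \text{with square in }Q}}\frac{N_q}{n_i}\,u_q(y).$$
Then $\mathbb EW(Q,y)=(1-w_j)g(Q,y)$.

At each time and for each $y$, allocate the request intensity $\lambda g(x,y)$ to stations, working upward from level zero. A level-$j$ station $q$ asks for total intensity $\lambda N_qu_q(y)/n_j$ from what is still unallocated in its square $Q$. If too little remains, the level-$j$ stations of $Q$ share it proportionally. Their combined shortfall is at most $\lambda(W(Q,y)-g(Q,y))_+$.

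Assign each arriving request to a station with probability equal to that station's share of the intensity at $(x,y)$. The request releases a uniformly chosen token there, whose next station is drawn from $P_q$ given $y$. Make up any shortfall by artificial departures, on which the vehicle drives empty. The tokens then have exactly the transition rates of Step 1. The budgets remain valid because they cover every origin in the square.

*Step 3: Artificial departures are rare.* Each coefficient $u_q(y)/n_i$ is at most
$$\beta=\frac{g_{\max}\delta^2}{2B\log\lambda}.$$
Put $t=w_j/(2\beta)$. Use $z_+\le e^{tz}/t$, the Poisson moment generating function, and the bound $e^z-1\le z(1+z)$ for $z\in[0,1]$. For a level-$j$ square these give
$$\mathbb E\big(W(Q,y)-g(Q,y)\big)_+\le\frac1t\exp\Big(t\,g(Q,y)\big[(1-w_j)(1+\tfrac{w_j}2)-1\big]\Big)\le\frac{2\beta}{w_j}\exp\Big(-\frac{w_j^2\,g(Q,y)}{4\beta}\Big).$$

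Fix $y$ and $j$. If $Q\times\{y\}\subset\Omega$, then $g(Q,y)\ge g_{\min}\delta_j^2/4$, and the last exponential is at most $1/\lambda$. The $O(\delta_j^{-2})$ squares of this kind contribute $O(1/\lambda)$ in total.

Squares with $g(Q,y)=0$ contribute nothing. Every other square meets $\partial\mathcal X$ or the circle of radius $\ell_0$ about $y$. There are $O(1/\delta_j)$ of these, and together they contribute $O(\beta/(w_j\delta_j))=O(\delta)$. Integrating over $y$ and summing over $j$ shows that artificial departures occur at expected rate $O(\lambda\delta\log\lambda)$.

*Step 4: Profit.* Choose $S$ and $C$, and operate vehicles and chargers, as in Step 2 of the proof of Theorem 2(i). Again $\operatorname{Var}N_{\rm tot}=O(\lambda)$, so an expected fraction $O(\lambda^{-1/2})$ of launches is unaccompanied.

Fares are lost on these launches, on artificial departures, and on the unplanned share $w_{\bar\jmath}$ of demand. These losses total $O(\lambda\delta\log\lambda)$. Pickups cost $O(\lambda\sum_jw_j\delta_j)=O(\lambda\delta\log\lambda)$. By Step 1, vehicles, chargers, and driving cost at most $\lambda v^\star+O((\lambda\delta+\delta^{-3})\log\lambda)$. Since $\lambda\delta=\delta^{-3}=\lambda^{3/4}$, the profit is at least $\lambda p^\star-O(\lambda^{3/4}\log\lambda)$. ∎
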